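# The Optimal Exponent for Learning Gaussian Halfspaces with Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning halfspaces on $\mathbb R^d$ to error $\mathrm{OPT}+\epsilon$ when the examples are Gaussian and each label is flipped with an unknown probability $\eta(x)\le\eta\le 1/2$. For $\eta=1/2$, Diakonikolas, Kane, Kontonis, Tzamos and Zarifis gave an algorithm with running time $2^{\mathrm{poly}(1/\epsilon)}d^{O(\log(1/\epsilon))}$ and a Statistical Query (SQ) lower bound of $d^{\Omega(\log(1/\epsilon))}$. We determine the constant in the exponent and attain it with only polynomial overhead. Let $L=\ln(1/\epsilon)$ and $B=(1+d/L)^{L/2}$. For every fixed $\kappa>0$ we prove the following.

- For $\eta=1/2$, general halfspaces are properly learnable from $N=B^{1+\kappa}\mathrm{poly}(d/\epsilon)$ samples in time $N^2$, or from $N^2$ statistical queries of tolerance $1/N$. As $d,1/\epsilon\to\infty$, this is at most $d^{(1/2+o(1))\ln(1/\epsilon)}$ samples and $d^{(1+o(1))\ln(1/\epsilon)}$ time.
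- Outside the range where $B$ is polynomial in $d/\epsilon$, SQ algorithms with a comparable number of queries need tolerance $B^{-(1-\kappa)}$, and low-degree tests need $B^{1-\kappa}$ samples. This holds for every constant $\eta>0$, and for homogeneous halfspaces when $\eta=1/2$.

For constant $\eta<1/2$ and a target of bias $\gamma$, we obtain the same sharp sample exponent with $\gamma$ in place of $\epsilon$.

## 1 Introduction

### 1.1 Background

A halfspace is a function $f(x)=\mathrm{sign}(w^*\cdot x-t^*)$. It is *homogeneous* if $t^*=0$. Its *bias* is the Gaussian measure of the smaller of its two sides. We work in the noise model of Massart and Nédélec [MN06].

**Definition 1.1 (Massart Instance).** Let $\eta\in[0,1/2]$. A distribution of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$ is an *$\eta$-Massart instance* with target halfspace $f$ if $x$ is standard Gaussian and $\Pr[y\ne f(x)\mid x]\le\eta$ almost surely. The *excess error* of a hypothesis $\hat f$ is $\Pr[\hat f(x)\ne y]-\mathrm{OPT}$, where $\mathrm{OPT}=\Pr[f(x)\neq y]$.

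The case $\eta=1/2$ is called *general* Massart noise, or benign noise. It assumes only that some Bayes optimal classifier is a halfspace.

### 1.2 Motivation for this Work

Homogeneous halfspaces with constant $\eta<1/2$ are learnable in polynomial time [DKTZ20]. The closest work to ours is [DKK+22], which removed both restrictions.

For $\eta=1/2$, that paper reaches excess error $\epsilon$ with $d^{O(\log(1/\epsilon))}$ samples in time $2^{\mathrm{poly}(1/\epsilon)}d^{O(\log(1/\epsilon))}$. For constant $\eta<1/2$ and bias $\gamma$, it uses time $d^{O(\log(1/\gamma))}\mathrm{poly}(1/\epsilon)$. It also proves SQ lower bounds of $d^{\Omega(\log(1/\epsilon))}$ and $d^{\Omega(\log(1/\gamma))}$, respectively.

Later papers treat reliable learning [DRZ24], testable learning [DIKL26] and margin-dependent noise [MMV26]. They do not improve the bounds above. Since the constants in the exponents are unspecified, the upper and lower bounds may differ by a quasi-polynomial factor, even if the term $2^{\mathrm{poly}(1/\epsilon)}$ is ignored.

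**Question 1.2.** *What is the constant in the exponent? Can it be attained with an overhead polynomial in $d/\epsilon$?*

### 1.3 Our Results

For $\epsilon\in(0,1/e]$, define
$$L=\ln(1/\epsilon),\qquad B=B(d,\epsilon)=(1+d/L)^{L/2}.$$
If $L=d^{o(1)}$, then $B=d^{(1/2-o(1))\ln(1/\epsilon)}$. Our main result is the following.

**Theorem 1.3 (Learning with General Massart Noise).** *Fix $\kappa\in(0,1/2]$. There is an algorithm that, on any $1/2$-Massart instance, draws $N=B^{1+\kappa}(d/\epsilon)^{O_\kappa(1)}$ samples, runs in time $N^2$, and with probability at least $9/10$ returns a halfspace of excess error at most $\epsilon$. It can also be implemented with $N^2$ statistical queries of tolerance $1/N$.*

The running time is $d^{O(\log(1/\epsilon))}$ for all $d\geq2$ and all $\epsilon$. Since $B\le e^{d/2}$, it is also at most $2^{O(d)}\mathrm{poly}(1/\epsilon)$. When the noise is bounded away from $1/2$, the bias takes the place of $\epsilon$.

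**Theorem 1.4 (Learning with Constant-Bounded Massart Noise).** *Fix $\kappa\in(0,1/2]$ and $\eta<1/2$. There is an algorithm that, given $\gamma\le1/e$ and an $\eta$-Massart instance whose target has bias at least $\gamma$, draws*
$$N=B(d,\gamma)^{1+\kappa}(d/\gamma)^{O_{\kappa,\eta}(1)}+(d/\epsilon)^{O_\eta(1)}$$
*samples, runs in time $N^2$, and with probability at least $2/3$ returns a halfspace of excess error at most $\epsilon$.*

The exponent of $B$ cannot be lowered in either of two standard restricted models.

**Theorem 1.5 (SQ Lower Bound).** *Fix $\kappa,\eta\in(0,1/2]$. There is $c>0$ such that the following holds whenever $1/c\le L\le cd$. Let $J=\lceil L(d/L)^{\kappa/2}\rceil$. Suppose an SQ algorithm achieves excess error $\epsilon$ with probability $2/3$ on every $\eta$-Massart instance of bias at least $\epsilon$. Then it makes more than $2^J$ queries, or it makes a query of tolerance less than $B^{-(1-\kappa)}$. For $\eta=1/2$, this holds even if the target is promised to be homogeneous.*

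**Theorem 1.6 (Low-Degree Lower Bound).** *In each setting of Theorem 1.5 there are instances $\mathcal D_u$, indexed by unit vectors $u$, and a distribution $\mathcal D_0$ with the following properties.*

1. *If $\hat f$ has excess error at most $\epsilon$ on $\mathcal D_u$, then $\mathbf E_{\mathcal D_u}[y\hat f]\ge\sup_{f'}\mathbf E_{\mathcal D_0}[yf']+2\epsilon$, where $f'$ ranges over all Boolean functions. Thus a learner distinguishes $\mathcal D_u$ from $\mathcal D_0$.*
2. *If $N\le B^{1-\kappa}$ and $u$ is uniformly random, then every polynomial $F$ of degree at most $J$ in $N$ samples satisfies*
$$\big|\mathbf E_u\mathbf E_{\mathcal D_u^{\otimes N}}F-\mathbf E_{\mathcal D_0^{\otimes N}}F\big|\le\epsilon\,\big(\mathbf{Var}_{\mathcal D_0^{\otimes N}}F\big)^{1/2}.$$

Once $d/L$ is large, $2^J$ exceeds any fixed power of $Bd/\epsilon$. Outside the range $1/c\le L\le cd$, Theorem 1.3 runs in polynomial time. The bounds therefore cover all $d$ and $\epsilon$. Setting $\epsilon=\gamma$ in Theorem 1.6 matches Theorem 1.4.

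**Remark 1.7.** Answering one query of tolerance $1/B$ by an empirical mean takes about $B^2$ samples. Our algorithm uses about $B$ samples in total, and about $B^2$ time. A similar gap between SQ and sample-based algorithms is known for tensor PCA [DH21]. The exponents written $O_\kappa(1)$ are large, and we have not tried to optimize them.

### 1.4 Brief Overview of Techniques

**The constant $1/2$.** Multiplying the Gaussian density by the square of a degree-$n$ polynomial can move its mass to distance about $2\sqrt n$. A halfspace of measure $\epsilon$ lies at distance about $\sqrt{2L}$. The critical degree is thus $n\approx L/2$. Up to a factor $\mathrm{poly}(1/\epsilon)$, $B$ is the dimension of the space of polynomials of this degree.

**The algorithm.** We use the certificate framework of [DKK+21, DKK+22], in which one looks for a nonnegative weight under which the current hypothesis is wrong on average. From [DKK+22] we also take the idea of restricting to a band, projecting, and flattening a Hermite tensor. The random walk of that paper makes $\mathrm{poly}(\epsilon)$ progress per step and cannot recognize a bad step. We add three ingredients.

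1. *A dichotomy at the critical degree.* In a suitable band, either the square of a degree-$n$ polynomial is a certificate, or a Hermite coefficient of degree between $\Omega(n)$ and $2n$ is large.
2. *Constant progress per step.* In the second case, a nearly square flattening gives a polynomial whose gradient at a random point has constant correlation with the missing direction, with probability $\mathrm{poly}(\epsilon)$. Square flattenings are standard in tensor PCA [MR14], and related estimators are used for index models [DLB25, JKMS25]. The gradient step is a variant of random reweighting in tensor decomposition [BKS15].
3. *Pruning.* Until a certificate is found, the labels have a large Fourier coefficient along the target direction at every scale. Bessel's inequality then lets us keep only $\mathrm{poly}(1/\epsilon)$ candidates per scale, in the spirit of [GL89, KM93].

**The lower bounds.** We use hidden-direction instances [DKS17]. In place of the LP duality of [DKK+22], we construct the noise explicitly from a restricted-range estimate of Mhaskar–Saff type [MS85]. This matches $(1-o(1))L$ moments. For the sharp SQ tolerance, we match them on each sphere $|x|=r$ separately and expand in spherical harmonics, as [JKMS25] do for single-index models. The homogeneous case adapts the slab construction of [DKK+22].

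### 1.5 Organization

Section 2 collects standard facts. Sections 3 and 4 prove Theorems 1.3 and 1.4. Section 5 proves Theorems 1.5 and 1.6.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the Gaussian $L_q$ norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We put $g^\pm=\max(\pm g,0)$. Running times count operations on real numbers.

Let $\mu(x)=\mathbf E[y\mid x]$. The Massart condition gives $\mu f\ge0$, and the excess error of $\hat f$ equals $\mathbf E[|\mu|\mathbf 1\{\hat f\ne f\}]$.

**Hermite polynomials.** Let $h_j$ and $h_\alpha$ be the orthonormal Hermite polynomials in one and several variables. Let $\mathcal H_r=\mathrm{span}\{h_\alpha:|\alpha|=r\}$, and let $\Pi_r$ and $\Pi_{\le r}$ be the projections onto degree $r$ and degree at most $r$. For univariate $G$ we write $\hat G(j)=\mathbf E[Gh_j]$.

The identity $e^{sz-s^2/2}=\sum_js^jh_j(z)/\sqrt{j!}$ gives, for unit $v$ and any $\zeta\in\mathbb R^d$,
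$$\mathbf E\,h_j(z+a)=\frac{a^j}{\sqrt{j!}},\qquad h_j(v\cdot x)=\sum_{|\alpha|=j}\sqrt{\frac{j!}{\alpha!}}\,v^\alpha h_\alpha(x),\qquad\|\Pi_je^{i\zeta\cdot x}\|_2^2=\Pr[\mathrm{Poi}(|\zeta|^2)=j].\tag{1}$$

**Fact 2.1 (see [OD14]).** A real or complex polynomial $p$ of degree at most $r$ satisfies $\|p\|_q\le(q-1)^{r/2}\|p\|_2$ for $q\ge2$, and $\mathbf E|\nabla p|^2\le r\|p\|_2^2$.

In the next two facts, matrices have at most $D$ rows and columns.

**Fact 2.2 (Matrix Bernstein [Tro12]).** Let $X_i$ be independent centered matrices with $\|X_i\|\le R$. If $\|\sum\mathbf EX_iX_i^\top\|$ and $\|\sum\mathbf EX_i^\top X_i\|$ are at most $v$, then $\Pr[\|\sum X_i\|\ge s]\le2D\exp(-s^2/(2v+2Rs/3))$.

**Fact 2.3 (Power Methods [KW92, MM15]).** Each of the following can be computed with probability $0.9$, using $\mathrm{poly}(r,1/\xi,\log D)$ matrix–vector products with $A,A^\top$ and $D\,\mathrm{poly}(r,1/\xi,\log D)$ further time.

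1. For symmetric $A$ with $\|A\|\le2$: a unit vector $q$ with $q^\top Aq\ge\lambda_{\max}(A)-\xi$.
2. For any $A$: a matrix $Z$ with at most $r$ orthonormal columns and $\|A-ZZ^\top A\|\le2\sigma_{r+1}(A)$, where $\sigma_{r+1}$ is the $(r+1)$-st singular value.

## 3 Learning Halfspaces with General Massart Noise

In this section implicit constants may depend on $\kappa$. Decreasing $\epsilon$ by a constant factor multiplies $B$ by at most $(2d)^{O(1)}$, so we may assume that $\epsilon$ is sufficiently small. We may also assume $d\ge2$. Set
$$n=\lceil(1+\kappa)L/2\rceil,\qquad D=\binom{d+n}{n},\qquad t_0=\sqrt{2\ln(8/\epsilon)},\qquad\tau=e^{-15n}.$$
Then $n$ is large, $e^{O(n)}=\mathrm{poly}(1/\epsilon)$, and for standard Gaussian $z$,
$$\epsilon\ge e^{-2n},\qquad t_0\le(1-\kappa/4)\,2\sqrt n,\qquad\Pr[z>t_0]\le\epsilon/16.$$
Also $D\le(2e)^n(1+d/L)^n\le B^{1+\kappa}\mathrm{poly}(d/\epsilon)$. We call a procedure *efficient* if it uses $D\,\mathrm{poly}(d/\epsilon)$ samples and $D^2\mathrm{poly}(d/\epsilon)$ time.

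**Definition 3.1 (Signal).** A *signal* is a random pair $(x,Y)$, with $x$ standard Gaussian and $|Y|\le1$, such that $g(x)=\mathbf E[Y\mid x]$ satisfies
$$g(x)(u\cdot x-t)\ge0\quad\text{and}\quad\mathbf E\,g^+\ge\epsilon$$
for an unknown unit vector $u$ and an unknown $t\in\mathbb R$. A unit vector $w$ is *good* if $\mathbf E[g\mathbf 1\{w\cdot x\ge a\}]\ge\tau$ for some $a\in[-\infty,\infty]$.

The vector $u$ itself is good. The main technical result of this section is the following.

**Proposition 3.2 (Certificate Oracle).** *There is an efficient procedure that returns a function $T\ge0$ with $\|T\|_4\le1$. On a signal, $\mathbf E[YT]\ge e^{-48n}$ with probability at least $2/3$. The function $T$ is either the indicator of a halfspace, or the indicator of a band times the square of a polynomial of degree at most $n$.*

### 3.1 A Dichotomy at the Critical Degree

**Lemma 3.3 (Dichotomy).** *There is an integer $m=\Omega(n)$ with the following property. Let $|b|\le t_0$, and let $G:\mathbb R\to[-1,1]$ satisfy $G(z)(z-b)\ge0$ and $\mathbf E|G|\ge e^{-3n}$. Then at least one of the following holds.*

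*(a) Some polynomial $q$ of degree at most $n$ has $\|q\|_2\le1$ and $\mathbf E[Gq^2]\ge e^{-10n}$.*

*(b) Some $j$ with $m<j\le2n$ has $|\hat G(j)|\ge e^{-10n}$.*

*Proof.* Put $\lambda=\kappa/4$, $R=2\sqrt n$, $a_0=(1-\lambda/2)R$ and $\Delta=\lambda R/4$. Let $I=[a_0-\Delta,a_0+\Delta]$. Every $a\in I$ satisfies $a-b\ge\Delta$ and $a^2/4\le(1-\lambda/4)n$.

*Step 1: shifting by a square.* For $a\in I$, let $e_a(z)=e^{az/2-a^2/4}$ and $q_a=\Pi_{\le n-1}e_a$. Then $\mathbf E[Se_a^2]=\mathbf E\,S(z+a)$ for every polynomial $S$. The squared Hermite coefficients of $e_a$ are the $\mathrm{Poi}(a^2/4)$ probabilities. By the Chernoff bound, $\|e_a-q_a\|_2\le e^{-c_1n}$ for some $c_1=c_1(\lambda)\in(0,1]$.

Let $p=1+4/c_1$ and $p'=p/(p-1)$. Both $\|e_a\|_{2p'}=e^{a^2/(4p-4)}$ and $\|q_a\|_{2p'}\le(2p'-1)^{n/2}$ are at most $e^{c_1n/4}$. Take $m=\lfloor c_2n\rfloor$, with $c_2=c_2(\lambda)>0$ so small that
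$$2(2p)^{(m+1)/2}\le e^{c_1n/4},\qquad(250/\lambda)^m\le e^{c_1n/4},\qquad m\le\Delta^2/8.$$
If $\deg S\le m+1$, Hölder's inequality and Fact 2.1 give
$$|\mathbf E[S(e_a^2-q_a^2)]|\le\|e_a-q_a\|_2\,\|S\|_{2p}\,\|e_a+q_a\|_{2p'}\le e^{-c_1n/2}\|S\|_2.\tag{2}$$

*Step 2: choosing the shift.* Let $P=\Pi_{\le m}G$. Discarding the region $|z-b|\le e^{-3n}/2$ shows that
$$\mathbf E[P\cdot(z-b)]=\mathbf E[|G||z-b|]\ge e^{-6n}/4.$$
Hence $\|P\|_2\ge e^{-7n}$. Define the polynomial
$$F(a)=\mathbf E\,P(z+a)=\sum_{j\le m}\hat G(j)a^j/\sqrt{j!},$$
and let $M$ be the maximum of $|F|$ on $[a_0-\Delta/2,a_0+\Delta/2]$. Bernstein's bound on the growth of a polynomial outside an interval gives
$$|F(\zeta)|\le(1+4|\zeta-a_0|/\Delta)^mM\qquad(\zeta\in\mathbb C).\tag{3}$$
We have $R^{2j}\ge j!$ for $j\le m$. So Parseval's identity on the circle $|\zeta|=R$ gives $\|P\|_2\le(33/\lambda)^mM$.

Let $a$ maximize $|F(a)|e^{-4m|a-a_0|/\Delta}$ over $I$. The maximum is at least $e^{-2m}M$. By (3), the values at the endpoints are at most $5^me^{-4m}M$, which is smaller. So $a$ is an interior point, and
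$$|F'(a)|\le\frac{4m}\Delta|F(a)|\le\frac\Delta2|F(a)|,\qquad|F(a)|\ge e^{-c_1n/4}\|P\|_2\ge e^{-8n}.\tag{4}$$

*Step 3: the sign of $F(a)$.* Suppose (b) fails, so that $\|\Pi_{\le2n}(G-P)\|_2\le\sqrt{2n}\,e^{-10n}$. By the three-term recurrence, multiplication by $z-b$ increases the norm of a polynomial of degree less than $2n$ by a factor of at most $5\sqrt n$. Also $\|q_a^2\|_2\le3^n$. For $S\in\{1,z-b\}$, (2) and (4) therefore give
$$\big|\mathbf E[GSq_a^2]-\mathbf E[PSe_a^2]\big|\le5\sqrt n\big(\sqrt{2n}\,3^ne^{-10n}+e^{-c_1n/2}\|P\|_2\big)\le|F(a)|/2.$$

Take $S=z-b$. Gaussian integration by parts gives $\mathbf E[PSe_a^2]=(a-b)F(a)+F'(a)$. Since $GS\ge0$,
$$(a-b)F(a)+F'(a)+|F(a)|/2\ge0.$$
As $a-b\ge\Delta>1$, (4) forces $F(a)>0$. Taking $S=1$ now gives $\mathbf E[Gq_a^2]\ge F(a)/2$, which proves (a). ∎

### 3.2 From Hermite Moments to a Direction

Both outcomes of Lemma 3.3 involve moments of degree up to $2n$. About $D$ samples suffice to use either one.

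**Lemma 3.4 (Spectral Step).** *Let $x$ be standard Gaussian in dimension at most $d$, let $|Y|\le1$, and put $\zeta=e^{-44n}$. Each of the following can be done efficiently with probability at least $1/2$.*

*(a) If some polynomial $q$ of degree at most $n$ and norm at most $1$ has $\mathbf E[Yq^2]\ge\zeta$, find one with $\mathbf E[Yq^2]\ge\zeta/2$.*

*(b) Given $2\le j\le2n$, let $a=\lfloor j/2\rfloor$. If $|\mathbf E[Yh_j(v\cdot x)]|\ge\zeta$ for a unit vector $v$, find $e^{O(n)}$ unit-norm polynomials in $\mathcal H_a$, one of which satisfies $|\mathbf E[p(x)h_a(v\cdot x)]|\ge e^{-O(n)}$.*

*Proof.* Let $b=j-a\le n$, and define the matrices
$$X_1=\big(h_\alpha(x)h_\beta(x)\big)_{|\alpha|,|\beta|\le n},\qquad X_2=2^{-n}\Big(\tbinom{\alpha+\beta}{\alpha}^{1/2}h_{\alpha+\beta}(x)\Big)_{|\alpha|=a,\,|\beta|=b}.$$

*Estimation.* Both matrices satisfy $\mathbf E(p^\top Xq)^2\le K:=9^n$ for all unit vectors $p,q$. For $X_1$ this is Fact 2.1. For $X_2$ it follows from orthonormality, Cauchy–Schwarz, and Vandermonde's identity
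$$\sum_{|\alpha|=a}\binom\gamma\alpha=\binom ja\le4^n\qquad(|\gamma|=j).\tag{5}$$
Summing over basis vectors gives $\|\mathbf EXX^\top\|,\|\mathbf EX^\top X\|\le KD$ and $\mathbf E\|X\|_F^2\le KD^2$.

Fix $\xi=e^{-O(n)}$, and replace $X$ by zero whenever $\|X\|_F>KD/\xi$. This event has probability at most $\xi^2/K$. By Cauchy–Schwarz, $\mathbf E[YX]$ changes by at most $\xi$ in operator norm. By Fact 2.2, the average of $O(KD\xi^{-2}\log D)$ truncated samples of $YX$ is within $2\xi$ of $\mathbf E[YX]$ with probability $0.9$.

*Running time.* We never form the average, and apply it to vectors one sample at a time. The matrix $X_1$ has rank one. For $X_2$, comparing Hermite generating functions gives
$$\tbinom{\alpha+\beta}{\alpha}^{1/2}h_{\alpha+\beta}=\sum_{\gamma\le\alpha,\beta}(-1)^{|\gamma|}\tbinom\alpha\gamma^{1/2}h_{\alpha-\gamma}\cdot\tbinom\beta\gamma^{1/2}h_{\beta-\gamma}.$$
So $X_2$ is a product of two matrices with at most $2^nD$ nonzero entries each. By (5), $\|X_2\|_F^2$ is $4^{-n}\binom ja$ times the coefficient of $s^j$ in $\prod_i\sum_{l\le j}h_l(x_i)^2s^l$. Thus the truncation test and a matrix–vector product each cost $D\,\mathrm{poly}(d/\epsilon)$ per sample.

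*Part (a).* We have $\|\mathbf E[YX_1]\|\le1$. Estimate this matrix within $\zeta/8$, and apply Fact 2.3(1) with accuracy $\zeta/4$.

*Part (b).* Let $A=\mathbf E[YX_2]$. By (5) and Bessel's inequality, $\|A\|_F\le1$. Let $v_a,v_b$ be the unit coefficient vectors of $h_a(v\cdot x)$ and $h_b(v\cdot x)$. By (1) and (5),
$$|v_a^\top Av_b|=2^{-n}\tbinom ja^{1/2}|\mathbf E[Yh_j(v\cdot x)]|\ge\zeta':=2^{-n}\zeta.$$
Take an estimate $\hat A$ within $\zeta'/10$ of $A$, and let $r=\lceil100/\zeta'^2\rceil$. Then $\sigma_{r+1}(\hat A)\le\zeta'/5$. The matrix $Z$ of Fact 2.3(2) satisfies $|v_a^\top ZZ^\top\hat Av_b|\ge\zeta'/2$, so $|Z^\top v_a|\ge\zeta'/4$. Return the columns of $Z$. ∎

The correlation in (b) is exponentially small, but only exponentially in the degree. This suffices to find a direction of constant correlation.

**Lemma 3.5 (Random Gradient).** *Let $r\geq1$, let $v$ be a unit vector, and let $p\in\mathcal H_r$ satisfy $\|p\|_2=1$ and $|\mathbf E[p(x)h_r(v\cdot x)]|\ge e^{-Kr}$. For standard Gaussian $x$, the event*
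$$\mathcal E=\{|v\cdot\nabla p(x)|>e^{-K-2}|\nabla p(x)|\}$$
*has probability at least $e^{-O_K(r)}$.*

*Proof.* Let $\mathbf E_s$ and $\Pr_s$ refer to $x\sim\mathcal N(sv,I)$. Put $A(s)=\mathbf E_sp^2$, $p_v=v\cdot\nabla p$ and $S=e^{K+1}\sqrt r$. By (1), $|\mathbf E_Sp|\ge e^{-Kr}S^r/\sqrt{r!}\ge e^r$. So $A(0)=1$ and $A(S)\ge e^{2r}$, and some $s\in[0,S]$ has $A'(s)\ge(2r/S)A(s)$.

Since $A'(s)=2\mathbf E_s[p\,p_v]$, Cauchy–Schwarz and Fact 2.1 give
$$\mathbf E_sp_v^2\ge(r/S)^2A(s)\ge e^{-2K-2}\,\mathbf E_s|\nabla p|^2.$$
Hence at most an $e^{-2}$ fraction of $\mathbf E_sp_v^2$ comes from outside $\mathcal E$. By Fact 2.1 again,
$$\tfrac12\mathbf E_sp_v^2\le\mathbf E_s[p_v^2\mathbf 1_{\mathcal E}]\le3^r\,\mathbf E_s[p_v^2]\,{\Pr}_s[\mathcal E]^{1/2}.$$
So $\Pr_s[\mathcal E]\ge9^{-r}/4$. Finally, Cauchy–Schwarz gives $\Pr_s[\mathcal E]^2\le e^{s^2}\Pr_0[\mathcal E]$, and $s^2\le e^{2K+2}r$. ∎

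### 3.3 Refining a Direction

The following randomized procedure takes a unit vector $w$.

> **Refine$(w)$**
> 1. Split $[-t_0,t_0]$ into equal intervals of length between $e^{-30n}/2$ and $e^{-30n}$. Choose one of them, $I$, at random. Let $Y_I=Y\mathbf 1\{w\cdot x\in I\}$, and let $x'$ be the projection of $x$ onto $w^\perp$.
> 2. Apply Lemma 3.4(a) to $(x',Y_I)$ to get $q$. Set $T=7^{-n}\mathbf 1\{w\cdot x\in I\}\,q(x')^2$.
> 3. Choose an integer $j\in(m,2n]$ at random. Apply Lemma 3.4(b) to $(x',Y_I)$, and choose $p$ at random from its list.
> 4. Let $\hat v$ be the normalized gradient of $p$ at a Gaussian point of $w^\perp$, times a random sign.
> 5. Choose $\lambda\in[0,1]$ uniformly. Return $T$ and $w'=(w+\lambda\hat v)/|w+\lambda\hat v|$.

The procedure is efficient, and $\|T\|_4\le1$ by Fact 2.1.

**Proposition 3.6 (Refinement).** *There are a constant $c_0>0$ and $p_0=e^{-O(n)}$ such that the following holds on any signal. If $w$ is not good and $|w-u|\le\sqrt2$, then $|w-u|\ge e^{-3n}$. Moreover, with probability at least $p_0$,*
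$$\mathbf E[YT]\ge e^{-47n}\qquad\text{or}\qquad|w'-u|\le(1-c_0)|w-u|.$$

*Proof.* Write $u=w\cos\theta+v\sin\theta$, with $v\perp w$ a unit vector and $\theta\in(0,\pi/2]$. Put $s=w\cdot x$, $z=v\cdot x$ and $b(s)=(t-s\cos\theta)/\sin\theta$. Then $g\cdot(z-b(s))\ge0$, and $b(s)$ is nonincreasing in $s$.

*Locating the positive mass.* The region $b(s)>t_0$ contributes at most $\Pr[z>t_0]\le\epsilon/16$ to $\mathbf Eg^+$. Likewise, the region $b(s)<-t_0$ contributes at most $\epsilon/16$ to $\mathbf Eg^-$. This second region has the form $\{w\cdot x>a\}$, and $w$ is not good. So it contributes at most $\epsilon/16+\tau\le\epsilon/8$ to $\mathbf Eg^+$. The region $|s|>t_0$ has probability at most $\epsilon/8$. Therefore
$$\mathbf E\big[g^+\mathbf 1\{|b(s)|\le t_0,\ |s|\le t_0\}\big]\ge\epsilon/2.\tag{6}$$
If $\theta<\pi/2$, then $\Pr[|b(s)|\le t_0]\le t_0\tan\theta$. Hence $\cot\theta\le2t_0/\epsilon$, and $|w-u|\ge\sin\theta\ge e^{-3n}$.

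*Projecting inside a band.* By (6), some interval $I$ has
$$\mathbf E\big[g^+\mathbf 1\{|b(s)|\le t_0\}\mid s\in I\big]\ge\epsilon/2.$$
It is chosen with probability $e^{-O(n)}$, and $\Pr[s\in I]\ge e^{-33n}$. Fix $s_0\in I$ such that $b:=b(s_0)$ satisfies $|b|\le t_0$. Then $|b(s)-b|\le e^{-27n}$ on $I$. Define
$$G_I(z)=\mathbf E[g\mid s\in I,z],\qquad G(z)=G_I(z)\mathbf 1\{|z-b|>e^{-27n}\}.$$
Where $s\in I$ and $|z-b|>e^{-27n}$, we have $g\cdot(z-b)\ge0$. So $G(z)(z-b)\ge0$ and $\mathbf E|G|\ge\epsilon/2-e^{-27n}\ge e^{-3n}$.

Lemma 3.3 thus applies to $G$. We have $\|G-G_I\|_2\le e^{-13n}$, and $\|q^2\|_2\le3^n$ for the polynomial in case (a). So the conclusion of the lemma holds for $G_I$, with $e^{-11n}$ in place of $e^{-10n}$. Multiplying by $\Pr[s\in I]$, we see that $(x',Y_I)$ satisfies the hypothesis of Lemma 3.4(a), or that of Lemma 3.4(b) for some $j\in(m,2n]$.

*The two cases.* In the first case, $\mathbf E[YT]\ge7^{-n}e^{-44n}/2\ge e^{-47n}$ with probability at least $1/2$.

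In the second case, $\lfloor j/2\rfloor=\Omega(n)$. So with probability $e^{-O(n)}$ the chosen $p$ satisfies Lemma 3.5 with $K=O(1)$. With a further probability $e^{-O(n)}$, we get $\hat v\cdot v\ge e^{-K-2}$.

Put $\Delta=|w-u|$ and $c=e^{-K-2}/\sqrt2$. Since $\sin\theta\ge\Delta/\sqrt2$, we have $\hat v\cdot(u-w)\ge c\Delta$. With probability $c\Delta/2\ge e^{-O(n)}$, the step $\lambda$ lies in $[c\Delta/2,c\Delta]$, and then
$$|u-w-\lambda\hat v|^2\le\Delta^2-2c\Delta\lambda+\lambda^2\le(1-3c^2/4)\Delta^2.$$
As $|w+\lambda\hat v|\ge1$, normalizing is a projection onto the unit ball. It does not increase the distance to $u$. ∎

### 3.4 Pruning the Candidates

Iterating Refine through $\Theta(n)$ scales would create $e^{\Theta(n^2)}$ candidates. We now show how to discard most of them at each scale.

**Lemma 3.7 (A Large Fourier Coefficient).** *Let $\sigma\in(0,1]$. Suppose that some unit vector $w$ with $|w-u|\le\sigma/12$ is not good. Then $|\mathbf E[g\,e^{i\omega u\cdot x}]|\ge\tau$ for some $\omega$ in*
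$$\Omega_\sigma=[\sqrt n/(40\sigma),\ 6\sqrt n/\sigma].$$

*Proof.* Let $Z=(u\cdot x-t)/\sigma$ and $H=\{w\cdot x\ge t+\sigma\sqrt n/2\}$. Outside an event of probability $e^{-18n}$, we have $|(w-u)\cdot x|\le\sigma\sqrt n/2$, and hence $\{Z>\sqrt n\}\subseteq H\subseteq\{Z\ge0\}$. Since $w$ is not good,
$$\mathbf E[|g|\mathbf 1\{Z>\sqrt n\}]\le\mathbf E[g\mathbf 1_H]+e^{-18n}\le2\tau.\tag{7}$$

Let $\psi(z)=ze^{-z^2/2}$ and $F(a)=\mathbf E[g\,\psi(Z-a)]$. By (7) and $\Pr[0\le Z\le\epsilon]\le0.4\epsilon$, we have $\mathbf E[g\mathbf 1\{\epsilon<Z\le\sqrt n\}]\ge\epsilon/2$. Since $g\psi(Z)\ge0$ everywhere,
$$F(0)\ge\tfrac12\epsilon^2e^{-n/2}\ge e^{-5n}.$$
For $a\ge8\sqrt n$, (7) gives $|F(a)|\le e^{-24n}+2\tau\le3\tau$.

We show that such a fast drop requires a frequency in the stated range. Let $r=4n$, $\delta=2/\sqrt n$, and
$$Q(X)=\sum_{l<r}\binom{2r-1}{l}X^l(1-X)^{2r-1-l}.$$
By the binomial theorem, $Q(X)=1+\sum_{l\ge r}c_lX^l$ with $1+\sum|c_l|\le3^{2r}\le e^{9n}$. Since $r\delta=8\sqrt n$,
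$$F(0)+\sum_lc_lF(l\delta)\ge e^{-5n}-3e^{-6n}.\tag{8}$$

For standard Gaussian $\nu$ we have $\psi(z)=\mathbf E_\nu[-i\nu e^{i\nu z}]$. With $\Gamma(\nu)=\mathbf E[ge^{i\nu Z}]$, the left side of (8) therefore equals
$$\mathbf E_\nu\big[-i\nu\,Q(e^{-i\nu\delta})\,\Gamma(\nu)\big].$$
Suppose that the lemma fails. We bound the contributions of three ranges of $\nu$.

- If $|\nu|<\sqrt n/40$, then $|1-e^{-i\nu\delta}|\le1/20$. So $|Q|\le4^r20^{-r}\le e^{-6n}$, and this range contributes at most $e^{-6n}$.
- The range $|\nu|>6\sqrt n$ contributes at most $e^{9n}e^{-18n}$.
- In the remaining range $|\Gamma(\nu)|=|\Gamma(-\nu)|<\tau$, so it contributes at most $e^{9n}\tau=e^{-6n}$.

The total is at most $3e^{-6n}$, contradicting (8). ∎

We know the frequency $\omega u$ only approximately. We therefore test the local energy
$$\mathcal W(\xi)=\|\Pi_{\le n}(g\,e^{i\xi\cdot x})\|_2.$$

**Lemma 3.8 (Local Energy).**

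*(a) If $|\mathbf E[ge^{i\xi^*\cdot x}]|\ge\tau$ and $|\xi-\xi^*|\le e^{-17}\sqrt n$, then $\mathcal W(\xi)\ge\tau/2$.*

*(b) If $\xi_1,\dots,\xi_M$ have pairwise distances at least $12\sqrt n$ and $\mathcal W(\xi_l)\ge\tau/8$ for all $l$, then $M\le128/\tau^2$.*

*Proof.* (a) Put $\zeta=\xi^*-\xi$, and split $e^{i\zeta\cdot x}$ into its parts of degree at most $n$ and above $n$. By (1), the second part has squared norm at most $(e|\zeta|^2/n)^n\le e^{-33n}$. Hence $\tau\le\mathcal W(\xi)+e^{-33n/2}$.

(b) Choose complex polynomials $p_l$ of degree at most $n$ and norm $1$ such that $\varphi_l=p_le^{i\xi_l\cdot x}$ has $\mathbf E[g\varphi_l]\ge\tau/8$. We use $\Pr[\mathrm{Poi}(\lambda)\le2n]\le4^ne^{-\lambda/2}$. For $l\ne l'$, Fact 2.1 and (1) give
$$|\mathbf E[\varphi_l\overline{\varphi_{l'}}]|\le\|p_l\overline{p_{l'}}\|_2\,\|\Pi_{\le2n}e^{i(\xi_l-\xi_{l'})\cdot x}\|_2\le6^ne^{-36n}\le e^{-34n}.$$
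Thus $(M\tau/8)^2\le\|\sum_l\varphi_l\|_2^2\le M+M^2e^{-34n}$, which gives the claim. ∎

**Proposition 3.9 (Pruning).** *There is an efficient procedure $\mathrm{Prune}(S,\sigma)$ that takes a set $S$ of $e^{O(n)}$ unit vectors and $\sigma\in(0,1]$, and returns a subset of size at most $e^{31n}$. Suppose $S$ contains a vector $w$ that is not good and satisfies $|w-u|\le e^{-20}\sigma$. Then, with probability at least $1-e^{-n}$, the subset contains a vector within $481\sigma$ of $u$.*

*Proof.* Take a grid of spacing $e^{-18}\sqrt n/\sigma$ in $\Omega_\sigma$. It has $O(1)$ points. For each grid point $\omega$ and each $\tilde w\in S$, estimate $\mathcal W(\omega\tilde w)$ within $\tau/8$.

The energy $\mathcal W(\xi)$ is the length of the mean of $(Ye^{i\xi\cdot x}h_\alpha(x))_{|\alpha|\le n}$, a vector with expected squared length at most $D$. By Chebyshev's inequality, $De^{O(n)}$ samples make all estimates accurate with probability $1-e^{-n}$.

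For each $\omega$, take a maximal $480\sigma$-separated subset of the vectors whose estimate is at least $\tau/4$. Return the union over $\omega$, or the empty set if the union has more than $e^{31n}$ elements. Since $480\sigma\omega\ge12\sqrt n$, Lemma 3.8(b) rules out the second outcome when the estimates are accurate.

Let $\omega^*$ be given by Lemma 3.7, and let $\omega$ be the nearest grid point. Then
$$|\omega w-\omega^*u|\le(e^{-18}+6e^{-20})\sqrt n\le e^{-17}\sqrt n.$$
By Lemma 3.8(a), $w$ passes the test at $\omega$. By maximality, some returned vector is within $480\sigma$ of $w$. ∎

### 3.5 Putting Everything Together

*Proof of Proposition 3.2.* Let $\Delta_i=2^{1/2-i}$. Let $K$ be a constant integer with $(1-c_0)^K\le e^{-20}/962$. Run the following procedure.

> 1. Set $S_0=\{e_1,-e_1\}$.
> 2. For $i=0,\dots,5n-1$:
>    - From each $w\in S_i$, run $\lceil np_0^{-K}\rceil$ independent chains of $K$ successive calls to Refine.
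>    - Let $S$ be the set of endpoints, and put $S_{i+1}=\mathrm{Prune}(S,\Delta_{i+1}/481)$.
> 3. List every $T$ returned by Refine. For every vector $w$ encountered, also list the indicators of the halfspaces $\{w\cdot x\ge a\}$ whose measure is a multiple of $\tau/2$.
> 4. Return the listed $T$ with the largest empirical value of $\mathbf E[YT]$ on $e^{O(n)}$ fresh samples.

There are $e^{O(n)}$ calls and listed functions, so the procedure is efficient. By Chebyshev's inequality, it suffices to show that with probability $0.9$ the list contains some $T$ with $\mathbf E[YT]\ge e^{-47n}$. Call this event *success*. Encountering a good vector implies success.

The set $S_0$ contains a vector within $\Delta_0$ of $u$. Suppose that $S_i$ contains a vector within $\Delta_i$ of $u$. By Proposition 3.6, with probability at least $p_0^K$ a chain from this vector either yields success or ends within $e^{-20}\Delta_{i+1}/481$ of $u$. Some chain does so with probability at least $1-e^{-n}$.

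By Proposition 3.9, except with probability $2e^{-n}$, the round therefore yields success or leaves a vector of $S_{i+1}$ within $\Delta_{i+1}$ of $u$. Finally, $\Delta_{5n}<e^{-3n}$, so by Proposition 3.6 a vector within $\Delta_{5n}$ of $u$ is good. The total failure probability is at most $10ne^{-n}$. ∎

*Proof of Theorem 1.3.* We use a normalized perceptron, similar to that of [BFKV98]. The two constant functions are among our final candidates, so assume that the target is not constant. Identify a unit vector $\ell\in\mathbb R^{d+1}$ with the function $\ell(x)=\ell\cdot(x,1)$, and let $f=\mathrm{sign}(\ell^*)$.

*Obtaining a signal.* Suppose that $\mathrm{sign}(\ell)$ has excess error above $4\epsilon$. The Gaussian variable $\ell(x)$ has standard deviation at least $1/2$, or mean of absolute value at least $\sqrt3/2$. In both cases its density is at most $1$ on $[-1/4,1/4]$, so $\Pr[|\ell(x)|\le\epsilon]\le2\epsilon$. Hence for some $s\in\{\pm1\}$,
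$$Y=s\,y\,\mathbf 1\{s\ell(x)<-\epsilon\}$$
defines a signal, with $u\cdot x-t$ a positive multiple of $s\ell^*(x)$.

Run Proposition 3.2 $O(\log(d/\epsilon))$ times for each sign, and keep the best outcome on fresh samples. Except with probability $(\epsilon/d)^C$, for any constant $C$ we choose, this gives $s$ and $T$ with $\mathbf E[YT]\ge e^{-49n}$.

*The update.* Let $\lambda=\epsilon e^{-49n}$, and define
$$W(x)=\frac{\epsilon\,T(x)\mathbf 1\{s\ell(x)<-\epsilon\}}{|\ell(x)|},\qquad a=\mathbf E[yW(x)\,(x,1)].$$
Since $0\le W\le T$, Bessel's inequality gives $|a|\le1$. Moreover,
$$a\cdot\ell^*=\mathbf E[\mu\ell^*W]\ge0,\qquad a\cdot\ell=-\epsilon\,\mathbf E[YT]\le-\lambda.$$
As $\|W\|_4\le1$, $\mathrm{poly}(d/\epsilon)$ samples give $\hat a$ with $|\hat a-a|\le\lambda^2/(8\sqrt{d+1})$. Replace $\ell$ by the normalization of $\ell+\lambda\hat a$.

We have $|\ell+\lambda a|^2\le1-\lambda^2$, so $|\ell+\lambda\hat a|\le1-3\lambda^2/8$. If $\ell\cdot\ell^*\ge1/\sqrt{d+1}$, the update multiplies $\ell\cdot\ell^*$ by at least
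$$\frac{1-\lambda^2/8}{1-3\lambda^2/8}\ge1+\lambda^2/4.$$

Start from each of the $2(d+1)$ signed basis vectors. One of them has $\ell\cdot\ell^*\ge1/\sqrt{d+1}$. Since $\ell\cdot\ell^*\le1$, one of its first $O(\lambda^{-2}\log d)$ iterates has excess error at most $4\epsilon$. The candidate with least empirical error then has excess error at most $5\epsilon$. Rescaling $\epsilon$ gives the sample and time bounds.

*SQ implementation.* All accesses to the data can be replaced by $D^2\mathrm{poly}(d/\epsilon)$ scalar expectations, each estimated within $\xi=(\epsilon/d)^{O(1)}/D$. In particular, entrywise error $\xi$ in Lemma 3.4 gives operator error at most $D\xi$.

Let $q=1+1/\kappa$. By Fact 2.1, each integrand $F$ satisfies $\mathbf E|F|^q\le M$ for some $M=e^{O(n)}$. Clipping $F$ at $\Lambda=(M/\xi)^\kappa$ changes its mean by at most $M/\Lambda^{q-1}=\xi$. So tolerance $\xi/\Lambda\ge D^{-1-\kappa}(\epsilon/d)^{O(1)}$ suffices. Running the algorithm with $\kappa/3$ in place of $\kappa$ completes the proof. ∎

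## 4 Learning Halfspaces with Constant-Bounded Massart Noise

We use Theorem 1.3 as a warm start, and then move the Gaussian to a place where the target is nearly balanced. We need the following special case of [DKK+22, Theorem 4.1].

**Fact 4.1.** For fixed $\eta<1/2$, an $\eta$-Massart instance of bias at least $1/5$ can be properly learned to excess error $\epsilon'$, with probability $0.99$, using $(d/\epsilon')^{O_\eta(1)}$ samples and time.

*Proof of Theorem 1.4.* Run Theorem 1.3 with accuracy $(1-2\eta)\gamma/2000$. It returns $\hat f=\mathrm{sign}(w\cdot x-t')$, with $|w|=1$, such that $\Pr[\hat f\ne f]\le\gamma/2000$. If $\epsilon\ge\gamma$, we are done. Otherwise, by symmetry let $f=\mathrm{sign}(u\cdot x-t)$, with $|u|=1$ and $0\le t\le\sqrt{2\ln(1/\gamma)}$.

*We first show that $|w\cdot u|\ge1/2$.* The ratio $\Pr[z>a+1]/\Pr[z>a]$ decreases in $a$. Hence
$$\Pr[z>t]\le0.6\Pr[z>t-1],\qquad\Pr[z>t+1]\le0.32\Pr[z>t].$$
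The first inequality implies $t'>t-1$. Suppose that $w=u\cos\theta+v\sin\theta$, with $v\perp u$ a unit vector and $\theta\in[\pi/3,2\pi/3]$. By the second inequality, the set $\{t<u\cdot x<t+1,\ v\cdot x\le-3\}$ has measure above $\gamma/2000$. On this set $f=1$ and
$$w\cdot x\le(t+1)/2-3\sqrt3/2<t'.$$
So $\hat f\neq f$ there, a contradiction.

*Recentering.* It follows that some integer $a$ with $|a|\le2t+1$ satisfies $|a\,w\cdot u-t|\le1/2$. We try all $O(\sqrt{\ln(1/\gamma)})$ possible values.

Accept each sample with probability $\exp(-(w\cdot x-2a)^2/2)$. The acceptance rate is $e^{-a^2}/\sqrt2=\gamma^{O(1)}$, and accepted points have law $Q=\mathcal N(aw,I-ww^\top/2)$. The conditional law of the label is unchanged. For the right $a$, the variable $u\cdot x-t$ has variance at least $1/2$ under $Q$, and mean at most $1/2$ in absolute value. So $f$ has bias at least $1/5$ under $Q$.

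After an affine change of variables, Fact 4.1 returns a halfspace that disagrees with $f$ on a set of $Q$-measure at most $\epsilon'/(1-2\eta)$. The region $|w\cdot x|\le\sqrt{2\ln(4/\epsilon)}$ has standard Gaussian measure at least $1-\epsilon/4$. On it, the standard Gaussian density is at most $e^{(w\cdot x-a)^2}\le\epsilon^{-O(1)}$ times that of $Q$. So $\epsilon'=(1-2\eta)\epsilon^{O(1)}$ gives excess error at most $\epsilon/2$. Return the empirically best halfspace over all $a$. ∎

## 5 Statistical Query and Low-Degree Lower Bounds

### 5.1 Background

A statistical query is a function $q(x,y)\in[-1,1]$. The oracle may return any value within the tolerance of $\mathbf Eq$. For background on low-degree tests, see [KWB19].

In this section constants may depend on $\kappa$ and $\eta$, and both $L$ and $d/L$ are sufficiently large. Set
$$\lambda=\kappa/12,\qquad k=\lfloor(1-3\lambda)L\rfloor,\qquad t=(1+\lambda)\sqrt{2k},\qquad\rho=\sqrt{4eJ/d}\le1/2.$$
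Then $t^2/2\le(1-\lambda)L$ and $(1-\kappa/4)L\le k+1\le L\le J$. From $\rho^2\le8e(L/d)^{1-\kappa/2}$ and $B\le(2d/L)^{L/2}$ we get
$$\rho^{k+1}B^{1-\kappa}\le\big(16e(L/d)^{\kappa/4}\big)^{L/2}\le\epsilon^3.\tag{9}$$

### 5.2 The Moment-Matching Construction

Call a density $W$ on $\mathbb R$ *admissible* if $W(z)e^{z^2/(2+2\lambda)}$ is even and nonincreasing in $|z|$.

**Proposition 5.1 (Moment Matching).** *For admissible $W$ and measurable $\chi:(t,\infty)\to[0,1]$, there is an explicit function $\nu$ such that:*

- *$\nu=\chi$ on $(t,\infty)$, and $|\nu|\le e^{-\Omega(k)}$ on $(-\infty,t]$, uniformly in $W$ and $\chi$;*
- *$\int\nu\,p\,W=0$ for every polynomial $p$ of degree at most $k$.*

*Proof.* Rescale the variable by $\sqrt{1+\lambda}$. The threshold becomes $t_1=\sqrt{2k(1+\lambda)}$. The density becomes $e^{-z^2/2}V(z)$, with $V$ even and nonincreasing in $|z|$.

Let $\psi=(\psi_0,\dots,\psi_k)$ be the Hermite functions. They are orthonormal in $L_2(dz)$ and span the functions $p(z)e^{-z^2/2}$ with $\deg p\le k$. Mehler's formula states that, for $\theta>0$,
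$$\sum_{j\ge0}e^{-2\theta j}\psi_j(z)^2=\frac{e^{-z^2\tanh\theta}}{\sqrt{\pi(1-e^{-4\theta})}}.$$
So $|\psi(z)|^2$ is at most $e^{2\theta k}$ times the right side. Taking $\theta=1/k$ gives $\sup_z|\psi(z)|^2=O(\sqrt k)$. Taking a constant $\theta$ with $(1+\lambda)\tanh\theta>\theta$ gives
$$\int_{|z|>t_1}(|\psi|+|\psi|^2)\,dz\le e^{-\Omega(k)}.$$

Thus $M=\int_{-t_1}^{t_1}\psi\psi^\top dz\succeq I/2$. The kernel $K(s,z)=\psi(s)^\top M^{-1}\psi(z)$ satisfies
$$\int_{-t_1}^{t_1}K(s,z)\,p(z)e^{-z^2/2}\,dz=p(s)e^{-s^2/2}\qquad(\deg p\le k).$$
Set $\nu=\chi$ above $t_1$, $\nu=0$ below $-t_1$, and
$$\nu(z)=-\int_{t_1}^\infty\chi(s)K(s,z)\frac{V(s)}{V(z)}\,ds\qquad(|z|\le t_1),$$
with $0/0=0$. Since $V(s)\le V(z)$, the bound on $|\nu|$ holds. The moment condition follows from Fubini's theorem and the identity for $K$. ∎

**The hard instances.** Write an example as $(x,x_0)\in\mathbb R^{d-1}\times\mathbb R$, and let $u\in\mathbb R^{d-1}$ be a unit vector. Given $\chi$, we define $\nu_u(x)$ in two ways.

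- *Gaussian version.* Apply Proposition 5.1 to the standard Gaussian density, and put $\nu_u(x)=\nu(u\cdot x)$.
- *Spherical version.* Given $|x|=r$, the density of $u\cdot x$ is proportional to $(1-z^2/r^2)_+^{(d-4)/2}$. It is admissible if $r^2\le(1+\lambda)(d-4)$, and we call such radii *typical*. For typical $r$, let $\nu_r$ be given by Proposition 5.1. For other $r$, let $\nu_r=\chi\mathbf 1_{(t,\infty)}$. Put $\nu_u(x)=\nu_{|x|}(u\cdot x)$.

Atypical radii have probability $e^{-\Omega(d)}\le(L/d)^{L/2}\le\rho^{k+1}$. So $|\mathbf E\nu_u|\le\epsilon$ in both versions.

Let $\mathcal D_u$ and $\mathcal D_0$ have Gaussian examples and conditional label means
$$\mu_u=A(x_0)(2\nu_u(x)-1),\qquad\mu_0=-A(x_0).$$
The functions $A$ and $\chi$ are chosen as follows.

- *General targets.* Take $A\equiv1-\eta$ and $\chi\equiv1$. Then $\mu_u=1-\eta$ where $u\cdot x>t$, and $\mu_u\in[-1,-(1-2\eta)]$ elsewhere. This is an $\eta$-Massart instance of bias $\Pr[z>t]\ge\epsilon$.
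- *Homogeneous targets, $\eta=1/2$.* Take $A=\frac12\mathbf 1\{1\le x_0\le1+1/t\}$. Take $\chi=1/2$ on $(t,t+1]$ and $\chi=1$ beyond. Then $\mu_u\cdot(u\cdot x-tx_0)\ge0$, so the target is $\mathrm{sign}(u\cdot x-tx_0)$.

In both cases $\mathbf EA\ge1/(10t)$ and $\Pr[\nu_u=1]\ge\Pr[z>t+1]\ge\epsilon^{1-\lambda/2}$. Using $|\mu|=2\mu^+-\mu$,
$$\mathbf E|\mu_u|-\mathbf E|\mu_0|=2\,\mathbf E[A]\,\big(\Pr[\nu_u=1]-\mathbf E\nu_u\big)\ge4\epsilon.$$
Hence every $\hat f$ of excess error at most $\epsilon$ on $\mathcal D_u$ satisfies
$$\mathbf E_{\mathcal D_u}[y\hat f]\ge\mathbf E|\mu_u|-2\epsilon\ge\sup_{f'}\mathbf E_{\mathcal D_0}[yf']+2\epsilon.\tag{10}$$

### 5.3 The SQ Lower Bound

We use the spherical version. A spherical harmonic $F$ of degree $j$ satisfies, for $p\geq 2$,
$$(\mathbf E_u|F|^p)^{1/p}\le p^{j/2}(\mathbf E_uF^2)^{1/2}.\tag{11}$$
To see this, apply Fact 2.1 to the homogeneous extension of $F$ and use $\||x|^j\|_p\ge\||x|^j\|_2$.

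**Lemma 5.2.** *For any query $q$, all but a $(J+1)e^{-J}$ fraction of unit vectors $u$ satisfy $|\mathbf E_{\mathcal D_u}q-\mathbf E_{\mathcal D_0}q|\le8\rho^{k+1}$.*

*Proof.* Write $q=q_0+yq_1$, and put $\bar q(x)=\mathbf E_{x_0}[Aq_1]\in[-1,1]$. The difference of expectations equals $2\mathbf E[\bar q\nu_u]$. Atypical radii contribute at most $2\rho^{k+1}$. It remains to show that
$$F(u)=\mathbf E[\bar q\nu_u\mathbf 1\{|x|\text{ typical}\}]$$
is at most $3\rho^{k+1}$ in absolute value for most $u$.

Let $N_j$ be the dimension of the space of degree-$j$ spherical harmonics. It is nondecreasing in $j$, and $N_j\ge\binom{j+d-3}{j}\ge(d/(2j))^j$.

Fix a typical $r$, and consider the integral operator on the unit sphere with kernel $\nu_r(r\,u\cdot\omega)$. By the Funk–Hecke formula, it acts on degree-$j$ harmonics as a scalar. This scalar is the integral of $\nu_r$ against a degree-$j$ polynomial under the conditional density of $u\cdot x$, so it vanishes for $j\le k$. The operator has Hilbert–Schmidt norm at most $1$, so the scalar is at most $N_j^{-1/2}$ in absolute value.

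Averaging over $r$, the harmonic components of $F$ satisfy
$$F_j=0\ \ (j\le k),\qquad\mathbf E_uF_j^2\le(2j/d)^j,\qquad\mathbf E_uF_{>J}^2\le(2J/d)^J.$$
For $k<j\le J$, apply (11) with $p=2J/j$. Markov's inequality gives $\Pr[|F_j|>\rho^j]\le e^{-J}$. Chebyshev's inequality gives $\Pr[|F_{>J}|>\rho^J]\le e^{-J}$. Outside these events, $|F|\le\sum_{j>k}\rho^j+\rho^J\le3\rho^{k+1}$. ∎

*Proof of Theorem 1.5.* Suppose that the algorithm makes at most $2^J$ queries, each of tolerance at least $B^{-(1-\kappa)}$. Use the oracle that answers $\mathbf E_{\mathcal D_0}q$ whenever this answer is valid.

Fix the algorithm's randomness, and consider the run in which every answer is $\mathbf E_{\mathcal D_0}q$. Its queries and its output $\hat f$ do not depend on $u$. Apply Lemma 5.2 to these queries and to $y\hat f$. By (9), for all but a $(2^J+1)(J+1)e^{-J}<1/3$ fraction of $u$, every answer is valid for $\mathcal D_u$ and
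$$\mathbf E_{\mathcal D_u}[y\hat f]\le\mathbf E_{\mathcal D_0}[y\hat f]+\epsilon.$$
By (10), the algorithm fails on these $u$. So its success probability is below $1/3$ for some $u$. ∎

### 5.4 The Low-Degree Lower Bound

*Proof of Theorem 1.6.* We use the Gaussian version. The first property is (10).

Under $\mathcal D_0$, the vector $x$ is independent of $(x_0,y)$. The likelihood ratio of $\mathcal D_u$ to $\mathcal D_0$ is $1+R_u$, where
$$R_u=\frac{2yA}{1-yA}\,\nu(u\cdot x).$$
The function $\nu$ has no Hermite coefficients of degree at most $k$, and $A\le1-\eta$. Hence
$$|\mathbf E_{\mathcal D_0}[R_uR_v]|=\mathbf E\Big[\frac{4A^2}{1-A^2}\Big]\,\Big|\sum_{j>k}\hat\nu(j)^2(u\cdot v)^j\Big|\le\frac4\eta|u\cdot v|^{k+1}.$$

The likelihood ratio of $N$ samples, averaged over $u$, is $\sum_{S\subseteq[N]}\mathbf E_u\prod_{i\in S}R_u^{(i)}$, where $R_u^{(i)}$ is $R_u$ evaluated at the $i$-th sample. These terms are mutually orthogonal. Those with $|S|(k+1)>J$ are orthogonal to every polynomial of degree at most $J$.

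For independent uniform $u,v$ and $2\le p\le J$, (11) gives $\mathbf E|u\cdot v|^p\le(p/(d-1))^{p/2}\le\rho^p$. By (9), the remaining terms with $S\neq\emptyset$ have total squared norm at most
$$\sum_{s\ge1}\Big(\frac{4N\rho^{k+1}}\eta\Big)^s\le\sum_{s\ge1}\Big(\frac{4\epsilon^3}{\eta}\Big)^s\le\epsilon^2.$$
The second property follows from Cauchy–Schwarz. ∎
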